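\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{,}{a}{}{,}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\pconv}{\xrightarrow{P}}

\begin{document}

\title[Least Squares Estimation of Hawkes Link Functions]{A Short Consistency Proof for Least Squares Estimation of Nonparametric Hawkes Link Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\dedicatory{\upshape }

\begin{abstract}
\citet{edd} estimate the link functions of a multivariate Hawkes process by fitting an autoregression of growing order to counts on a shrinking grid. In this paper their consistency theorem is given a short proof. Immigrants without offspring form a Poisson process that is independent of all other events, and this component alone bounds the design matrix from below. No spectral density, fourth order cumulant density or perturbation of an inverse matrix is needed. The proof gives a stronger conclusion under a weaker rate condition, including $L^1$ convergence of the estimated link functions.

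\medskip\noindent
\emph{Keywords:} Hawkes process, cluster representation, least squares, nonparametric estimation
\end{abstract}
\maketitle

\section{Introduction}

The mutually exciting point processes of \citet{hawkes} describe events that raise the rate of further events. They have been fitted to earthquake catalogues \citep{ogata}, genome data \citep{rbs} and order flows \citep{kirchner}. The interactions are specified by a matrix $\phi$ of link functions. As shown by \citet{edd}, the nonvanishing entries of $\phi$ determine the Granger causality graph of the process.

To estimate $\phi$ from an observation on $[0,T]$, these authors count events in bins of width $h$ and regress each vector of counts on its $k$ predecessors. Their main estimation result, Theorem 4.1, asserts consistency when $T\to\infty$, $h\to0$ and $kh\to\infty$ at suitable rates. (Numbering and comments refer to the arXiv version of their paper.) The same estimator was proposed by \citet{kirchner}, whose limit theorem concerns an approximating integer-valued autoregression of fixed order. More recently, \citet{pp} have studied ordinary least squares with a fixed number of parameters. For the joint limit, we know of no proof other than the original one.

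The difficulty lies in bounding the inverse of a sample covariance matrix of growing dimension. Following \citet{berk} and \citet{lr}, the original proof bounds the population matrix through the aliased spectral density of the counts. It then controls the sampling error by fourth order cumulants, treats the estimated means in a separate lemma, and passes to the inverse by a perturbation argument. Work on penalized least squares with compactly supported link functions also proceeds from the population matrix to the sample matrix \citep{hrr,blm}. In particular, \citet{hrr} bound the population matrix by comparison with a Poisson process under a change of measure.

In this paper we avoid any comparison of the sample matrix with its expectation. The cluster representation of \citet{ho} shows that a Hawkes process is the sum of a Poisson process, formed by the childless immigrants, and an independent remainder. The design matrix splits accordingly as $Z=U+V$, and
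\[
Z'Z\ \geq\ U'U+U'V+V'U
\]
in the positive semidefinite order. The discarded term $V'V$ is the only one whose variance involves fourth moments of dependent counts. What remains is close to a diagonal matrix by an elementary variance calculation. Bounding a Gram matrix by its noise part and cross terms is a known device for linear systems with independent innovations \citep[e.g.][]{sr}. Our contribution is to let the childless immigrants play the role of those innovations. The splitting of the regression error into a martingale part and an approximation error is retained from \citet{edd}.

Section \ref{sec-hawkes} describes the model and the three classical facts on which we rely. The estimator and the consistency theorems are presented in Section \ref{sec-est}, and Section \ref{sec-concl} concludes. The appendix gives the complete proof of the main theorem.

\section{Multivariate Hawkes processes}
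\label{sec-hawkes}

Let $N=(N_1,\dots,N_d)'$ be a stationary simple point process on $\R$ whose components have no common points. We write $\F(t)$ for its history up to time $t$ and $p=\E N((0,1])$ for its mean intensity. As in \citet{edd}, $p$ is finite.

\begin{definition}
\label{def-hawkes}
The process $N$ is a Hawkes process if its conditional intensity is
\begin{equation}
\label{intensity}
\lambda(s)=\nu+\int_\R\phi(s-r)\,dN(r),
\end{equation}
where $\nu\in(0,\infty)^d$ and $\phi$ is a $d\times d$ matrix of nonnegative measurable functions that are zero on $(-\infty,0]$.
\end{definition}

Put $K=\int\phi(v)\,dv$. Taking expectations in \eqref{intensity} gives $p=\nu+Kp$. Thus $p>0$ and $Kp<p$ componentwise, so that $\phi$ is integrable and $K$ has spectral radius less than one. With $d\tilde N(r)=dN(r)-p\,dr$ we also obtain
\begin{equation}
\label{centred}
\lambda(s)-p=\int_\R\phi(s-r)\,d\tilde N(r).
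\end{equation}

The first fact we use is the martingale isometry \citep{bremaud}. For $a<b$, the variable $\xi=N_i((a,b])-\int_a^b\lambda_i(s)\,ds$ satisfies
\begin{equation}
\label{isometry}
\E\big(\xi\,\big|\,\F(a)\big)=0,\qquad
\E\big(\xi^2\,\big|\,\F(a)\big)=\E\Big(\int_a^b\lambda_i(s)\,ds\,\Big|\,\F(a)\Big).
\end{equation}

The second is the cluster representation of \citet{ho}; see \citet{jhr} for the multivariate formulation and \citet{bm} for uniqueness of the stationary law with finite mean intensity. A cluster of type $j$ starts from one point of type $j$ at time $0$, the immigrant. Each point of type $l$ at time $x$ independently has children of type $i$ according to a Poisson process with intensity $\phi_{il}(\cdot-x)$, independently for $i=1,\dots,d$. Let $Q_j$ be the law of this cluster, let $Q=\sum_j\nu_jQ_j$, and let $\eta$ be a Poisson process of pairs $(s,c)$ with intensity measure $ds\,Q(dc)$. Then the superposition of the clusters $c$, each shifted by its $s$, has the law of $N$. Our assertions concern only this law, so we take $N$ to be constructed in this way.

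The third is Campbell's formula \citep[Chapter 3]{kingman}. For $F,G\in L^1\cap L^3$ with respect to $ds\,Q(dc)$, the centred sums $\tilde\eta(F)=\int F\,d\eta-\iint F\,ds\,dQ$ satisfy
\begin{equation}
\label{campbell}
\E\,\tilde\eta(F)^2=\iint F^2\,ds\,dQ,\qquad
\E\big[\tilde\eta(F)^2\,\tilde\eta(G)\big]=\iint F^2G\,ds\,dQ.
\end{equation}

Now let $\Pi$ collect the clusters that consist of a single point, and let $R$ collect all other clusters. Restrictions of $\eta$ to disjoint sets are independent Poisson processes. Hence
\begin{equation}
\label{split}
N=\Pi+R,\qquad \Pi_1,\dots,\Pi_d,\,R\ \text{ independent},
\end{equation}
and $\Pi_j$ is a homogeneous Poisson process with rate $\mu_j=\nu_j\exp(-\sum_iK_{ij})>0$.

\section{Nonparametric Estimation}
\label{sec-est}

For $h>0$ and integer $t$, let $J_t=((t-1)h,th]$ and $Y_t=N(J_t)$. Given an order $k$, put $n=\lfloor T/h\rfloor-k$. Sums over $t$ run from $k+1$ to $k+n$, and sums over $u$ from $1$ to $k$. We write $\norm{\cdot}_2$ for the Euclidean norm of a vector or matrix and $\norm{\cdot}$ for the spectral norm. Constants $C$ depend only on $\nu$ and $\phi$ and may change from line to line.

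The estimators $\hat\nu^{h,k}$ and $\hat\phi^{h,k}=(\hat\phi^{h,k}_1,\dots,\hat\phi^{h,k}_k)$ minimize
\begin{equation}
\label{ls}
\sum_t\Big\lVert Y_t-a-\sum_uA_uY_{t-u}\Big\rVert_2^2
\end{equation}
over $a\in\R^d$ and $A_1,\dots,A_k\in\R^{d\times d}$. Their targets are $\nu^h=h\nu$ and $\phi^{h,k}=(h\phi(h),\dots,h\phi(kh))$.

\begin{theorem}
\label{main}
For a Hawkes process as in Definition \ref{def-hawkes}, assume that
\begin{enumerate}
\item[(i)] $k=k_T$ and $h=h_T$ satisfy $kh\to\infty$, $kh^2\to0$ and $k^2h/T\to0$ as $T\to\infty$;
\item[(ii)] $\phi$ is Lipschitz continuous on $(0,\infty)$, and $\norm{\phi(v)}\le C/v$ for $v>0$.
\end{enumerate}
Then \eqref{ls} has a unique minimizer with probability tending to one, and
\[
\sqrt k\,\norm{\hat\phi^{h,k}-\phi^{h,k}}_2\pconv0,\qquad
h^{-1}\norm{\hat\nu^{h,k}-\nu^h}_2\pconv0 .
\]
\end{theorem}

Condition (i) implies $h\to0$, $k\to\infty$, $n\sim T/h$ and $k^2/n\to0$. Condition (ii) implies that $\phi$ is bounded. It allows a jump at the origin, as for exponential link functions.

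Theorem \ref{main} contains Theorem 4.1 of \citet{edd}, which requires $k^2/T\to0$ in place of $k^2h/T\to0$ and asserts convergence without the factors $\sqrt k$ and $h^{-1}$. The further conditions there on integrals of $\phi$ follow from its integrability. The two factors matter because the targets themselves tend to zero, with $\norm{\phi^{h,k}}_2=O(\sqrt h)$ and $\norm{\nu^h}_2=O(h)$.

To pass from coefficients to functions, set $\hat\phi_T(v)=h^{-1}\hat\phi^{h,k}_u$ and $\phi_T(v)=\phi(uh)$ for $v\in J_u$, $1\le u\le k$, and let both vanish elsewhere. With $\tau_T=\int_{kh}^\infty\norm{\phi(v)}_2\,dv$, the Lipschitz condition gives
\begin{equation}
\label{riemann}
\int_0^\infty\norm{\phi_T(v)-\phi(v)}_2\,dv\le Ckh^2+\tau_T\to0 .
\end{equation}

\begin{theorem}
\label{functional}
Conditions (i) and (ii) also imply $\int_0^\infty\norm{\hat\phi_T(v)-\phi(v)}_2\,dv\pconv0$.
\end{theorem}

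\begin{proof}
By the Cauchy--Schwarz inequality,
\begin{equation}
\label{cs}
\int_0^\infty\norm{\hat\phi_T(v)-\phi_T(v)}_2\,dv
=\sum_u\norm{\hat\phi^{h,k}_u-h\phi(uh)}_2
\le\sqrt k\,\norm{\hat\phi^{h,k}-\phi^{h,k}}_2 .
\end{equation}
Now apply Theorem \ref{main} and \eqref{riemann}.
\end{proof}

This is the conclusion of Theorem 4.2 of \citet{edd}. The derivation there uses \eqref{cs} without the factor $\sqrt k$, and the stronger normalization in Theorem \ref{main} supplies what that step needs.

\section{Concluding Remarks}
\label{sec-concl}

We have derived consistency of the discretized least squares estimator from the independent Poisson component of a Hawkes process and two moment bounds. The final estimate \eqref{final} shows the role of each rate condition: $k^2h/T\to0$ controls the noise, $kh^2\to0$ the discretization, and $kh\to\infty$ the truncation.

The lower bound for the design matrix uses little of the model. It holds for any stationary process of the form \eqref{split} whose counts on intervals $J$ have variance at most $C|J|$. On the other hand, the cluster representation requires nonnegative link functions, so the argument does not cover models with inhibition. A lower bound also does not identify a limiting covariance, and we make no claim about asymptotic normality.

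\appendix
\section{Proofs}

Throughout, the assumptions of Theorem \ref{main} hold, and $T$ is so large that $n\ge1$, $h\le1\le kh$ and $kh^2\le1$. We begin with two lemmas.

\begin{lemma}
\label{moments}
Let $f,g:\R\to\R^{1\times d}$ be bounded and integrable, and write $\tilde N(f)=\int f\,d\tilde N$. Then
\begin{enumerate}
\item[(i)] $\E\,\tilde N(f)^2\le C\int\norm{f(r)}_2^2\,dr$;
\item[(ii)] $\big|\E[\tilde N(f)^2\tilde N(g)]\big|\le C\,\sup_r\norm{g(r)}_2\,\int\norm{f(r)}_2^2\,dr$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a cluster $c$ with $S$ points at times $x_1,\dots,x_S$ and of types $i_1,\dots,i_S$, put $F(s,c)=\sum_{m=1}^Sf_{i_m}(s+x_m)$. Define $G$ from $g$ in the same way. Then $\tilde N(f)=\tilde\eta(F)$, $\tilde N(g)=\tilde\eta(G)$, and
\[
\int|F(s,c)|^q\,ds\le S^q\int\norm{f(r)}_2^q\,dr\quad(q\ge1),\qquad
|G(s,c)|\le S\,\sup_r\norm{g(r)}_2
\]
by the triangle inequality. Both claims follow from \eqref{campbell} if $\int S^3\,dQ<\infty$.

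This is a standard property of subcritical branching, and we recall the reason. The vector $w=\sum_{m\ge0}(K')^m(1,\dots,1)'$ satisfies $w_j=1+\sum_iK_{ij}w_i$. Hence, for small $\varepsilon>0$,
\[
\varepsilon+\sum_iK_{ij}(e^{2\varepsilon w_i}-1)=2\varepsilon w_j-\varepsilon+O(\varepsilon^2)\le2\varepsilon w_j .
\]
Let $S_m$ count the first $m$ generations and put $\ell_{j,m}=\log\int e^{\varepsilon S_m}dQ_j$. Then $\ell_{j,0}=0$ and $\ell_{j,m+1}=\varepsilon+\sum_iK_{ij}(e^{\ell_{i,m}}-1)$. By induction $\ell_{j,m}\le2\varepsilon w_j$ for all $m$, so $\int e^{\varepsilon S}dQ<\infty$.
\end{proof}

Let $\tilde Y_t=Y_t-hp$, and let $Z$ be the $n\times(dk+1)$ matrix with rows
\[
Z_t'=\big(\sqrt h,\ \tilde Y_{t-1}',\dots,\tilde Y_{t-k}'\big).
\]
The first column represents the intercept, scaled to the size of the other regressors.

\begin{lemma}
\label{design}
Let $\kappa=\frac12\min(1,\mu_1,\dots,\mu_d)$, and let $\Omega_T$ be the event that all eigenvalues of $Z'Z$ are at least $\kappa nh$. Then $\mathbb P(\Omega_T)\ge1-Ck^2/n$.
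\end{lemma}

\begin{proof}
By \eqref{split}, $\tilde Y_t=\tilde\Pi_t+\tilde R_t$, where $\tilde\Pi_t$ and $\tilde R_t$ are the centred counts of $\Pi$ and $R$ on $J_t$. Thus $Z=U+V$, where $U$ has rows $(\sqrt h,\tilde\Pi_{t-1}',\dots,\tilde\Pi_{t-k}')$ and $V$ has rows $(0,\tilde R_{t-1}',\dots,\tilde R_{t-k}')$. Since $V'V$ is positive semidefinite,
\[
Z'Z\ \ge\ W:=U'U+U'V+V'U .
\]
The $\tilde\Pi_{j,t}$ are independent centred Poisson variables with variances $\mu_jh$, and they are independent of $R$. Hence $\E W$ is diagonal, with entries $nh$ and $\mu_jnh$, all at least $2\kappa nh$. Independence and Lemma \ref{moments}(i) also give $\var R_l(J)\le\var N_l(J)\le C|J|$ for every bounded interval $J$.

The random entries of $U'U$ and $U'V$ are of three kinds.
\begin{enumerate}
\item[(a)] The $dk$ diagonal entries $\sum_t\tilde\Pi_{j,t-u}^2$ of $U'U$ have variance $n(\mu_jh+2\mu_j^2h^2)\le Cnh$.
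\item[(b)] An entry in the first row of $U'V$ is $\sqrt h$ times a centred count of $R$ on an interval of length $nh$. Its variance is at most $Cnh^2$.
\item[(c)] Every other entry has the form $\sum_t\tilde\Pi_{j,t-u}X_t$, where $X_t$ is $\sqrt h$, or $\tilde R_{l,t-v}$, or $\tilde\Pi_{l,t-v}$ with $(l,v)\ne(j,u)$. Each summand has mean zero and variance at most $Ch^2$. In the product of two different summands some factor $\tilde\Pi_{i,s}$ occurs exactly once, so the summands are uncorrelated. The variance is again at most $Cnh^2$.
\end{enumerate}
Therefore $\E\norm{W-\E W}_2^2\le C(knh+k^2nh^2)\le Ck^2nh^2$, because $kh\ge1$. The event $\Omega_T$ occurs whenever $\norm{W-\E W}_2\le\kappa nh$, and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The substitution
\begin{equation}
\label{intercept}
a=\sqrt h\,\alpha+hp-h\sum_uA_up
\end{equation}
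turns \eqref{ls} into $\sum_t\norm{\tilde Y_t-(\alpha,A_1,\dots,A_k)Z_t}_2^2$. On $\Omega_T$ this has a unique minimizer $\hat\theta=(\hat\alpha,\hat\phi^{h,k})$. Put $\theta=(0,\phi^{h,k})$ and write $\tilde Y_t=\theta Z_t+\xi_t+b_t$ with
\[
\xi_t=Y_t-\int_{J_t}\lambda(s)\,ds,\qquad
b_t=\int_{J_t}\Big(\lambda(s)-p-\sum_u\phi(uh)\tilde Y_{t-u}\Big)ds .
\]
If $\Xi$ and $B$ have rows $\xi_t'$ and $b_t'$, the normal equations give $(\hat\theta-\theta)'=(Z'Z)^{-1}Z'(\Xi+B)$. On $\Omega_T$ we have $\norm{(Z'Z)^{-1}Z'}^2=\norm{(Z'Z)^{-1}}\le(\kappa nh)^{-1}$, and hence
\begin{equation}
\label{basic}
\norm{\hat\theta-\theta}_2^2\le\frac{2\,\norm{Z'\Xi}_2^2}{(\kappa nh)^2}+\frac{2\,\norm{B}_2^2}{\kappa nh}.
\end{equation}

For the first term, \eqref{centred}, Lemma \ref{moments} and the boundedness of $\phi$ yield
\[
\E\big[\tilde Y_{j,t-u}^2\,\lambda_i(s)\big]
=p_i\,\E\tilde Y_{j,t-u}^2+\E\big[\tilde Y_{j,t-u}^2\,(\lambda_i(s)-p_i)\big]\le Ch .
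\]
Since $Z_t$ is $\F((t-1)h)$-measurable, \eqref{isometry} shows that the terms of $Z'\Xi=\sum_tZ_t\xi_t'$ are orthogonal and that
\begin{equation}
\label{noise}
\E\norm{Z'\Xi}_2^2=\sum_t\sum_{i=1}^d\int_{J_t}\E\big[\norm{Z_t}_2^2\,\lambda_i(s)\big]\,ds\le Cnkh^2 .
\end{equation}

For the second term, fix $s\in J_t$. By \eqref{centred}, the integrand of $b_t$ equals $\int g_s\,d\tilde N$, where
\[
g_s(r)=\phi(s-r)-\sum_u\phi(uh)\,1_{J_{t-u}}(r).
\]
This function is bounded by $C$ on $J_t$ and vanishes to the right of $J_t$. For $r\in J_{t-u}$ with $1\le u\le k$, we have $s-r>0$ and $|s-r-uh|<h$, so $\norm{g_s(r)}_2\le Ch$. For all remaining $r$ we have $s-r>kh$. Using $kh^2\le1$ and $\norm{\phi(v)}_2\le C/v$, we find
\[
\int\norm{g_s(r)}_2^2\,dr\le Ch+Ckh^3+\int_{kh}^\infty\norm{\phi(v)}_2^2\,dv\le C\Big(h+\frac{\tau_T}{kh}\Big).
\]
The Cauchy--Schwarz inequality and Lemma \ref{moments}(i), applied to each row of $g_s$, now give
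\begin{equation}
\label{bias}
\E\norm{B}_2^2\le\sum_th\int_{J_t}\E\Big\lVert\int g_s\,d\tilde N\Big\rVert_2^2\,ds\le Cnh^2\Big(h+\frac{\tau_T}{kh}\Big).
\end{equation}

Inserting \eqref{noise} and \eqref{bias} into \eqref{basic}, we arrive at
\begin{equation}
\label{final}
k\,\E\big[1_{\Omega_T}\norm{\hat\theta-\theta}_2^2\big]\le C\Big(\frac{k^2}{n}+kh^2+\tau_T\Big)\to0 .
\end{equation}
As $\mathbb P(\Omega_T)\to1$ by Lemma \ref{design}, both $\sqrt k\,\norm{\hat\phi^{h,k}-\phi^{h,k}}_2$ and $\sqrt k\,\norm{\hat\alpha}_2$ tend to zero in probability.

Finally, \eqref{intercept} and $\nu=p-Kp$ give
\[
h^{-1}\big(\hat\nu^{h,k}-\nu^h\big)=\frac{\sqrt k\,\hat\alpha}{\sqrt{kh}}+\int_0^\infty\big(\phi(v)-\hat\phi_T(v)\big)\,p\,dv .
\]
The first term tends to zero in probability because $kh\ge1$, and the second does so by \eqref{riemann} and \eqref{cs}.
\end{proof}

\end{document}
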